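# The worst-case convergence rate of the maximum likelihood estimator in normal mixture GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Roueff and Sim proved that, in the NM($d$)-GARCH(1,1) model, the maximum likelihood estimator (MLE) approaches the equivalence class of the true parameter. We determine which rate can be added to this statement when the weights range over the closed simplex, the feedback matrix is full, and the other parameters range over a box contained in the stability region. The best exponent $\kappa_d$ such that the rate $n^{-\kappa_d}$ holds at every parameter is $2^{-\Theta(d^2)}$ as $d\to\infty$. More precisely, for each $1\le m\le c_0d^2$, with $c_0$ an absolute constant, we construct a parameter at which the MLE has exact rate $n^{-2^{-m-1}}$, and no estimator is faster in a local minimax sense. This parameter is identifiable up to labels. It lies on the boundary of the parameter set and has some zero weights. If the weights are instead bounded away from zero, the rate $(\ln n/n)^{1/4}$ holds for every $d$.

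## 1. Introduction

In an observation-driven model, a hidden state is updated deterministically from the observations, so the likelihood is explicit. Douc, Roueff and Sim [7] gave simple conditions under which the MLE converges to the set $\Theta_\star$ of maximizers of the limiting log-likelihood. This set was identified with the equivalence class of the true parameter in [8]. Identifiability was studied in [9], and models of higher order in [17]. One of the motivating examples of [7] is the following model, due to Haas, Mittnik and Paolella [10]; see also [1].

**Example 1** (NM($d$)-GARCH(1,1) model). Let $\phi(x;\cdot)$ be the centered normal density with variance $x$. The state $X_t\in(0,\infty)^d$ evolves according to
$$X_{t+1}=\omega+AX_t+Y_t^2\,b, \tag{1}$$
and, given $X_t$ and the past, $Y_t$ has density
$$g^\theta(X_t;y)=\sum_{\ell=1}^d\gamma_\ell\,\phi(X_{\ell,t};y).$$
The parameter is $\theta=(\gamma,\omega,A,b)$. Here $\gamma$ is a probability vector, $\omega$ is a positive vector, and the $d\times d$ matrix $A$ and the vector $b$ are nonnegative.

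Equivalence-class consistency requires no identifiability assumption, and [7] obtains it at every point of a compact set of stable parameters. We ask which rate of convergence holds in the same generality. To our knowledge, neither an upper nor a lower bound of this kind has been given for this model.

Independent mixtures suggest a mild dependence on $d$. For strongly identifiable univariate families, the mixing measure can be estimated at the pointwise rate $n^{-1/4}$ (Chen [6]), and the minimax rate with $d$ components is $n^{-1/(4d-2)}$ (Heinrich and Kahn [11]). For over-fitted location-scale normal mixtures, Ho and Nguyen [12] obtain slower pointwise rates, governed by the solvability of a polynomial system.

For Example 1, on the parameter boxes of Section 2, we prove that the rate $n^{-2^{-39d^2}}$ always holds. When weights are allowed to vanish, as they are in [7], we prove that the order $d^2$ in this exponent is optimal. The reason is that a component of weight zero still acts on the other components through $A$. It is then determined only by the constraints on the parameters, chiefly nonnegativity, and these constraints can encode about $d^2$ successive squarings.

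Several ideas are borrowed.

- Chains of successive powers are the classical examples of large Łojasiewicz exponents; see Kollár [14].
- That nonnegative matrix factorizations can encode polynomial equations is due to Shitov [16]. His encoding increases the inner dimension for each scalar product, whereas we need about $d^2$ products in dimension $d$.
- To pack these products into one matrix product, we adapt Strassen's degeneration of matrix multiplication to a diagonal tensor [18].
- Recovering nonnegative $(A,b)$ from impulse responses is a form of the positive realization problem surveyed in [2].
- The upper bound combines a standard Hellinger argument, as in [20], with the effective Łojasiewicz inequality of Kurdyka and Spodzieja [15].

Section 2 fixes the setting and Section 3 states the results. The slow parameters are constructed in Section 4. Section 5 contains the probabilistic proofs.

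## 2. Definitions and notation

We write $|\cdot|$ for the largest absolute entry of an array and $\Delta$ for the associated distance. Inequalities between arrays are entrywise. The symbols $\mathbf 1$ and $J$ denote vectors and matrices of ones. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$, on the parameter set and on the true parameter.

The following is assumed throughout.

**(A-1)** The parameter set is
$$\Theta=\Big\{\gamma\in[\underline\gamma,1]^d:\sum_\ell\gamma_\ell=1\Big\}\times[\underline\omega,\bar\omega]^d\times[0,\bar a]^{d\times d}\times[0,\bar b]^d,$$
where $0\le\underline\gamma\le1/d$, $0<\underline\omega\le\bar\omega$, $\bar a,\bar b>0$ and $d\bar a+\bar b<1$.

The row sums of $A+b\gamma^\top$ are then less than one. By [7, Section 4.2], each $\theta\in\Theta$ has a unique stationary law $\mathbb P^\theta$. This law is ergodic and satisfies $\mathbb E^\theta Y_0^2<\infty$. We observe $Y_1,\dots,Y_n$ under $\mathbb P=\mathbb P^{\theta_\star}$.

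Fix $x\in(0,\infty)^d$, and let $\tilde X^\theta_t$ solve (1) with $\tilde X_1^\theta=x$. The MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
$$\ell_n(\theta)=\sum_{t=1}^n\ln g^\theta(\tilde X_t^\theta;Y_t).$$

Fix $\rho\in(d\bar a,1)$. Let $\mathsf E$ be the space of real sequences $w=(w_j)_{j\ge0}$ with $\|w\|=\sup_j\rho^{-j}|w_j|<\infty$. Put
$$U_t=(1,Y_{t-1}^2,Y_{t-2}^2,\dots),\qquad \bar U_t=\sum_{j\ge0}\rho^jU_{t,j},$$
so that $|\langle w,U_t\rangle|\le\|w\|\bar U_t$.

**Definition.** The *response* of component $\ell$ is
$$v_\ell(\theta)=\big(((I-A)^{-1}\omega)_\ell,\ b_\ell,\ (Ab)_\ell,\ (A^2b)_\ell,\dots\big)\in\mathsf E .$$
We set $\mu_\theta=\sum_\ell\gamma_\ell\delta_{v_\ell(\theta)}$ and $[\theta]=\{\theta'\in\Theta:\mu_{\theta'}=\mu_\theta\}$. A *relabeling* of $\theta$ is obtained by permuting the $d$ components.

The stationary versions of the filter, the predictive density and the log-likelihood are
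$$X^\theta_{\ell,t}=\langle v_\ell(\theta),U_t\rangle,\qquad p_t^\theta=g^\theta(X_t^\theta;\cdot),\qquad \bar\ell_n(\theta)=\sum_{t=1}^n\ln p_t^\theta(Y_t).$$
Under $\mathbb P$, we have $X_t=X_t^{\theta_\star}$, and $p_t^{\theta_\star}$ is the conditional density of $Y_t$ given the past. As in [7], $\Theta_\star$ is the set of maximizers of $\theta\mapsto\mathbb E\ln p_1^\theta(Y_1)$.

## 3. Main results

### 3.1. Preliminaries

**Lemma 1.**

1. Each $v_\ell:\Theta\to\mathsf E$ is Lipschitz. All the differences $v_\ell(\theta)-v_{\ell'}(\theta')$ lie in one closed cone $\mathsf K\subset\mathsf E$ whose unit sphere is compact. Such a difference vanishes if its entries $0,\dots,2d$ do.
2. If $w\in\mathsf E\setminus\{0\}$, then $\langle w,U_t\rangle\ne0$ a.s.
3. $\Theta_\star=[\theta_\star]$.
4. Almost surely, $\ell_n-\bar\ell_n$ converges uniformly on $\Theta$ to a continuous function.

The proof is in Section 5.1.

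### 3.2. A rate that holds at every parameter

**Theorem 2.** Assume (A-1). For every $\theta_\star\in\Theta$,
$$\Delta(\hat\theta_n,\Theta_\star)=O\big(n^{-2^{-39d^2}}\big)\quad\text{a.s.}$$
If $\underline\gamma>0$, then $\Delta(\hat\theta_n,\Theta_\star)=O\big((\ln n/n)^{1/4}\big)$ a.s.

The proof is in Section 5.2.

### 3.3. Parameters with slow rates

**Theorem 3.** There is an absolute constant $c_0\in(0,1)$ with the following property. Assume (A-1) with $\underline\gamma=0$. Let $m$ be an integer with $1\le m\le c_0d^2$, and put $r_n=n^{-2^{-m-1}}$. Then there are $\theta_\star\in\Theta$ and $c>0$ such that the following hold.

1. The set $\Theta_\star$ consists of the relabelings of $\theta_\star$.
2. $\Delta(\hat\theta_n,\Theta_\star)=O_{\mathbb P}(r_n)$, and $\liminf_n\mathbb P\big(\Delta(\hat\theta_n,\Theta_\star)\ge cr_n\big)>0$.
3. There are points $\theta^{(n)}=\theta_\star+O(r_n)$ in $\Theta$ such that every sequence of estimators $T_n$ satisfies
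$$\liminf_n\ \max_{\theta\in\{\theta_\star,\theta^{(n)}\}}\mathbb P^\theta\big(\Delta(T_n,[\theta])\ge cr_n\big)>0 .$$

**Remark 1.** Let $\kappa_d$ be the supremum of the exponents $\kappa$ for which $\Delta(\hat\theta_n,\Theta_\star)=O_{\mathbb P}(n^{-\kappa})$ at every $\theta_\star\in\Theta$. If $\underline\gamma=0$ and $c_0d^2\ge1$, the two theorems give
$$2^{-39d^2}\le\kappa_d\le2^{-c_0d^2}.$$
If $\underline\gamma>0$, they give $\kappa_d\ge1/4$.

**Remark 2.** Our constant $c_0$ is small, so Theorem 3 says nothing about small $d$. The point $\theta_\star$ lies on the boundary of $\Theta$. The bounds $\underline\omega$ and $\bar a$ are used to fix the scale of its components of weight zero. The proof also shows that, at this point, the weights and the responses of positive weight are estimated at rate $n^{-1/2}$. The slow step is the recovery of $\theta$ from them.

Theorem 3 is deduced in Section 5.3 from the next statement. From now on, $L=2^m$.

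**Proposition 4.** Under the assumptions of Theorem 3, let $s\ge2$. There are a set $\mathsf O\subset\{1,\dots,d\}$ and points $\theta_\epsilon\in\Theta$, $0\le\epsilon\le\epsilon_0$, with a common weight vector $\gamma^\star$ of support $\mathsf O$, such that the map
$$w(\theta)=\big(\gamma-\gamma^\star,\ (v_\ell(\theta)-v_\ell(\theta_0))_{\ell\in\mathsf O}\big)\in\mathbb R^d\times\mathsf E^{\mathsf O}$$
has the following properties. The product space carries the maximum norm, again denoted by $\|\cdot\|$.

**(B-1)** The $d$ responses $v_\ell(\theta_0)$ are distinct, and $\sup_\epsilon\mathbb E^{\theta_\epsilon}|Y_0|^{2s}<\infty$. There is $o\in\mathsf O$ such that $X^{\theta_0}_{\ell,t}\le X^{\theta_0}_{o,t}$ for all $\ell\notin\mathsf O$.

**(B-2)** $|\theta_\epsilon-\theta_0|=O(\epsilon^{1/L})$, and $w(\theta_\epsilon)=\epsilon\dot w+O(\epsilon^2)$ for some $\dot w$.

**(B-3)** The class $[\theta_0]$ consists of the relabelings of $\theta_0$, and $\Delta(\theta,[\theta_0])^L\le C\|w(\theta)\|$ for all $\theta\in\Theta$.

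**(B-4)** For all $\theta\in\Theta$ and $\epsilon\le\epsilon_0$,
$$\epsilon\le C\big(\|w(\theta)-w(\theta_\epsilon)\|+|\theta-\theta_0|^L\big).$$

## 4. The example

This section proves Proposition 4. Let $q$ be the least power of two with $q\ge\max(4,2\sqrt m)$, and put $N=q/2$. Then $m\le N^2$ and $q\le4\sqrt m$. The numbers $\epsilon,\zeta\ge0$ are always sufficiently small, and no constant depends on them.

### 4.1. Successive squarings in one matrix product

A *matrix system* has unknown real square matrices $Z=(Z_1,\dots,Z_p)$ of order $q+1$. It consists of the equation $Z_3=Z_1Z_2$ and of inequalities of the two types
$$M+\sum_iG_iZ_i\ge0\quad\text{(left)},\qquad M+\epsilon M'+\sum_iZ_iG_i\ge0\quad\text{(right)},$$
with given real matrices $M,M',G_i$. A *$\zeta$-solution* violates each scalar constraint by at most $\zeta$.

**Lemma 5.** There is a matrix system, whose numbers of unknowns and of inequalities are bounded by an absolute constant, such that:

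1. it has a solution with $|Z|=O(\epsilon^{1/L})$;
2. its $\zeta$-solutions in any fixed bounded set satisfy $|Z|^L+\zeta\asymp\epsilon+\zeta$.

*Proof.* **Step 1: elementary operations.** Call the maps $Z\mapsto GZ$, $Z\mapsto ZG$ and $Z\mapsto\Sigma\circ Z$ *elementary*. The last one is the entrywise product with a matrix of signs. If $Z'$ is a new unknown, each of the relations $Z'=GZ$ and $Z'=ZG$ amounts to two inequalities. The relation $Z'=\Sigma\circ Z$ follows from
$$\pm(Z'-Z)\le J-\Sigma,\qquad \pm(Z'+Z)\le J+\Sigma,$$
and is equivalent to these four inequalities when $|Z|\le1$.

**Step 2: cyclic shifts.** Index the rows and columns by the projective line $\mathbb F_q\cup\{\infty\}$. Since $q$ is even, the translations $j\mapsto j+a$ are commuting involutions. Their permutation matrices are therefore simultaneously diagonalizable over $\mathbb R$, with eigenvalues $\pm1$. Consequently, permuting the entries of each row by a translation that depends on the row is a map of the form $Z\mapsto(\Sigma\circ(ZG))G^{-1}$.

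Permuting the columns by $j\mapsto1/j$ is elementary. In characteristic two, Hua's identity reads
$$a+\cfrac1{a^{-1}+\cfrac1{a+1/j}}=a^2j\qquad(a\ne0).$$
Indeed, the outer denominator equals $1/(a(aj+1))$. This is an identity of Möbius maps, so it holds on the whole projective line. Moreover, every element of $\mathbb F_q^*$ is a square.

Now identify the cyclic group $\mathbb F_q^*$ with $\mathbb Z/(q-1)$, written additively. We have shown that twelve elementary operations suffice to shift each row cyclically by its own prescribed amount. The same is true for columns.

**Step 3: the system.** Let $\mathcal T$ be the set of positions $(i,j)$ with $0\le i,j<N$ and $iN+j<m$, and let $\mathbf 1_{\mathcal T}$ be its indicator matrix. Impose $\pm Z_1\le\mathbf 1_{\mathcal T}$. Write $x_{iN+j}=(Z_1)_{ij}$ for $(i,j)\in\mathcal T$, and put $x_m=\epsilon$.

By Steps 1 and 2, a bounded number of auxiliary unknowns allows us to impose
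$$(Z_2)_{l,j}=(Z_1)_{j-l,l},\qquad \Phi_{i,j}=(Z_3)_{i,i+j}.$$
The first relation is a shift of the rows, followed by a shift of the columns and a fixed reflection. In the same way we impose, for $(i,j)\in\mathcal T$,
$$\Phi_{ij}=(Z_1)_{i,j+1}+\mathbf 1_{\{j=N-1\}}(Z_1)_{i+1,0}+\epsilon\mathbf 1_{\{iN+j=m-1\}} .$$
To do so, note that the right side has the form $Z_1G+G'Z_1G''+\epsilon M'$, and bound both signs of the difference by $J-\mathbf 1_{\mathcal T}$.

For $t=iN+j$, the right side is $x_{t+1}$. The left side is
$$\Phi_{ij}=\sum_{l=0}^{N-1}(Z_1)_{i,l}(Z_1)_{i+j-l,l}.$$
As $q-1=2N-1$, a term can be nonzero only if the integer $i+j-l$ lies in $[0,N)$. Its two factors then have indices $t+(l-j)$ and $t-(l-j)(N-1)$. For $l\ne j$, one of these exceeds $t$ and the other is less than $t$. The equations thus read
$$x_{t+1}=x_t^2+\sum_{(u,u')\in E_t}x_ux_{u'},\qquad0\le t<m, \tag{2}$$
where $E_t$ consists of fewer than $N$ pairs, each with $u'<t<u<m$.

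**Step 4: existence.** Given $y\in[0,1/(2N)]^m$, define, backwards from $x_m=\epsilon$,
$$x_t=\Big(x_{t+1}-\sum_{E_t}x_uy_{u'}\Big)^{1/2}.$$
Backward induction gives
$$x_{t+1}/2\le x_t^2\le x_{t+1},\qquad x_{t+1}\le x_t\le\epsilon^{2^{t-m}}\le1/(2N).$$
Hence $y\mapsto x$ is a continuous map of the cube into itself. A fixed point, given by Brouwer's theorem, solves (2) and satisfies $|x|\le\epsilon^{1/L}$. All the other unknowns are linear or quadratic forms in $Z_1$. This proves assertion 1.

**Step 5: approximate solutions.** A bounded $\zeta$-solution satisfies (2) up to $O(\zeta)$, and $|Z|+\zeta\asymp\max_{t<m}|x_t|+\zeta$. Put $\bar x_t=\max_{t\le u\le m}|x_u|$.

Equation (2) first gives $\bar x_t^2\le C(\bar x_{t+1}+\zeta)$. Iterating, $\bar x_0^L\le C(\epsilon+\zeta)$.

In particular $\bar x_0\le1/(2N)$. Equation (2) now gives $\bar x_{t+1}\le\bar x_t^2+\bar x_{t+1}/2+C\zeta$. Iterating again,
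$$\epsilon\le C(\bar x_0^L+\zeta)\le C(|Z|^L+\epsilon^L+\zeta).$$
Since $L\ge2$, the term $\epsilon^L$ is absorbed by the left side. ∎

### 4.2. A nonnegative factorization

**Lemma 6.** There are an integer $k$, a matrix $W$ with $k$ columns, and a matrix $H_\epsilon$ with $k$ rows, affine in $\epsilon$, with the following properties. All their dimensions are at most $C_0q$, where $C_0$ is an absolute constant.

1. The first $k$ rows of $W$ and the first $k$ columns of $H_\epsilon$ form the same upper triangular matrix $B$ with unit diagonal.
2. There is $P_\epsilon=I+O(\epsilon^{1/L})$ such that $P_\epsilon\mathbf 1=\mathbf 1$, $WP_\epsilon^{-1}\ge0$ and $P_\epsilon H_\epsilon\ge0$. In particular, $W\ge0$ and $H_0\ge0$.
3. Suppose that $Q$ and $Q^{-1}$ lie in a fixed bounded set, that $WQ^{-1}\ge-\zeta$, and that $QH_\epsilon\ge-\zeta$. Then, after a permutation of its rows, $Q=DP+O(\zeta)$. Here $D$ is diagonal with entries in $[c,C]$, the matrix $P$ has unit diagonal, and
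$$|P-I|^L+\zeta\asymp\epsilon+\zeta .$$

*Proof.* **Step 1: placing the unknowns.** Take the system of Lemma 5. Let $k=(2p+3)(q+1)+2$. Divide the indices other than the first and the last into consecutive blocks
$$\alpha_0,\dots,\alpha_p,\ *,\ \beta_0,\dots,\beta_p$$
of size $q+1$. Let $B$ be the zero-one matrix with ones on the diagonal, in the first row, in the last column, and in the blocks
$$(\alpha_i,\beta_i),\ (\alpha_0,\beta_i),\ (\alpha_i,\beta_0)\quad(1\le i\le p),\qquad(\alpha_1,*),\ (*,\beta_2),\ (\alpha_1,\beta_2),\ (\alpha_1,\beta_3). \tag{3}$$
This support is a transitive relation. The matrices supported on it therefore form an algebra $\mathcal A$, which contains the inverses of its invertible elements.

Let $P\in\mathcal A$ have unit diagonal, and put $P'=-P^{-1}$. The matrices $P$ and $P'$ agree on the blocks (3), except that
$$P'_{\alpha_1\beta_2}=P_{\alpha_1\beta_2}-P_{\alpha_1*}P_{*\beta_2}.$$
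Consider the following two lists of conditions, where $1\le i\le p$.

- *Row conditions:* $P_{\alpha_i\beta_0}=P_{\alpha_i\beta_i}$, $P_{\alpha_1*}=P_{\alpha_1\beta_1}$, $P_{\alpha_1\beta_2}=P_{\alpha_1\beta_3}$, and the right inequalities with $P_{\alpha_0\beta_i}$ in place of $Z_i$.
- *Column conditions:* $P'_{\alpha_0\beta_i}=P'_{\alpha_i\beta_i}$, $P'_{*\beta_2}=P'_{\alpha_2\beta_2}$, $P'_{\alpha_1\beta_3}=P'_{\alpha_3\beta_3}$, $P'_{\alpha_1\beta_2}=0$, and the left inequalities with $P'_{\alpha_i\beta_0}$ in place of $Z_i$.

Together, they say that the matrices $Z_i=P_{\alpha_i\beta_i}$ solve the system and that every other block in (3) is a specified copy of one of them.

**Step 2: the matrices $W$ and $H_\epsilon$.** Split each equality into two inequalities. Each row condition then concerns a single block row $\alpha$ and has the form $M+P_{\alpha\cdot}G\ge0$. Here $M$ is affine in $\epsilon$, and $G$ is a $k\times(q+1)$ matrix whose rows in block $\alpha$ vanish.

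Choose $\Gamma>|G|$. Let $H'$ equal $M$ on the rows of block $\alpha$ and $G+\Gamma J$ on the other rows. Since $P_{\alpha\alpha}=I$,
$$(PH')_{\alpha\cdot}=M+P_{\alpha\cdot}G+\Gamma\,(P\mathbf 1-\mathbf 1)_\alpha\mathbf 1^\top. \tag{4}$$
The other rows of $PH'$ are positive when $P$ is close to $I$.

Define $H_\epsilon$ by placing $B$, $J-I$ and all the matrices $H'$ side by side. Define $W$ by stacking $B$, $J-I$ and the matrices obtained from the column conditions by the transposed construction, with $P^{-1}$ in place of $P$. Assertion 1 and the bound on the dimensions follow.

**Step 3: proof of assertion 2.** Fill the blocks (3) using the solution of Lemma 5(1). Choose the remaining entries of the first row and the last column so that $P\mathbf 1=\mathbf 1$ and $\mathbf 1^\top P=\mathbf 1^\top$. The two requirements on the corner entry agree, because the row sums and the column sums have the same total.

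Then $P=I+O(\epsilon^{1/L})$. The matrix $PB$ belongs to $\mathcal A$ and is close to $B$, so it is nonnegative. So are $P(J-I)=J-P$ and, by (4), all the matrices $PH'$. The argument for $WP^{-1}$ is symmetric.

**Step 4: proof of assertion 3.** The bounded matrices $BQ^{-1}$ and $QB$ have entries at least $-\zeta$, and their determinants are bounded away from zero. After permuting the rows of $Q$, the diagonal entries of $BQ^{-1}$ are therefore at least $c$. For $(i,j)$ outside the support of $B$,
$$0=(B^2)_{ij}\ge(BQ^{-1})_{ii}(QB)_{ij}-C\zeta .$$
Hence $(QB)_{ij}=O(\zeta)$. It follows that $QB$, and so $Q$, is within $O(\zeta)$ of an element of $\mathcal A$. The diagonal entries of this element are at least $-\zeta$, and their product is bounded away from zero. We may thus write $Q=DP+O(\zeta)$, with $D$ as stated and $P\in\mathcal A$ of unit diagonal. Moreover, $WP^{-1}\ge-C\zeta$ and $PH_\epsilon\ge-C\zeta$.

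The diagonal entries of $P(J-I)$ and $(J-I)P^{-1}$ show that all entries of $P\mathbf 1$ and $\mathbf 1^\top P^{-1}$ are at least $1-C\zeta$. The scalar product of these two vectors is $k$. Hence all their entries equal $1+O(\zeta)$.

By (4) and its transpose, the row and column conditions hold up to $O(\zeta)$. Thus the matrices $Z_i=P_{\alpha_i\beta_i}$ form a $C\zeta$-solution. The row and column sums control the last column and the first row of $P$, so $|P-I|+\zeta\asymp|Z|+\zeta$. Lemma 5(2) completes the proof. ∎

### 4.3. Proof of Proposition 4

It remains to realize this factorization in a recursion driven by the single scalar input $Y_t^2$. We must also exclude competing parameters in which $A$ has a different pattern of zeros.

**Step 1: the feedback matrix.** Put $c_0=(12C_0+2)^{-2}$, so that $3C_0q+2\le d$. Multiply $W$ and $H_\epsilon$ by a small $\sigma>0$, so that their entries have absolute value less than $\bar a/2$. Then append to $H_\epsilon$ the column $\bar a\mathbf 1$, followed by at least one zero column.

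Keeping the same names, let $H_\epsilon$ be $k\times k_1$ and $W$ be $k_3\times k$. Choose the number of zero columns so that $k_1+k+k_3=d$. Assertions 2 and 3 of Lemma 6 remain valid.

Divide the components into groups 1, 2, 3 of sizes $k_1,k,k_3$, and let $\mathsf O$ be the union of groups 1 and 3. Set
$$A_\epsilon=\begin{pmatrix}\Lambda&0&F\\H_\epsilon&0&0\\0&W&0\end{pmatrix}.$$
The last row of $\Lambda$ is $\bar a\mathbf 1^\top$. Apart from this row, $\Lambda$ is diagonal, with distinct entries $\lambda_i\in(0,\bar a)$. We put $\lambda_{k_1}=\bar a$. The matrix $F$ has entries $F_{ii}=\tau\in(0,\bar a)$ for $i\le k$, and vanishes elsewhere.

Group together the $i$-th components of the three groups, for each $i\le k$. Since $B$ is triangular and the last column of $H_0$ is zero, a reordering makes $A_0$ block triangular. We obtain
$$\det(zI-A_0)=z^{k_3-k}\prod_{i\le k}\big(z^2(z-\lambda_i)-\tau\sigma^2\big)\prod_{k<i\le k_1}(z-\lambda_i).$$
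Two of these cubics have no common root. Choosing $\tau$ outside a finite set, we make all the nonzero eigenvalues simple. The left kernel of $A_0$ contains $\{(0,0,y_3):y_3^\top W=0\}$, which has dimension $k_3-k$. It therefore equals this space, and $A_0$ is diagonalizable over $\mathbb C$.

**Step 2: the input vector.** Let $b=(b_1,0,b_3)$ with $b_3=W\mathbf 1+e$. Here $e_i=0$ for $i\le k$. For $i>k$, choose $e_i>0$ so that $b_{3,i}$ differs from every other entry of $b_3$.

A left eigenvector $(y_1,y_2,y_3)$ with eigenvalue $z\ne0$ satisfies $zy_3^\top=y_1^\top F$ and $zy_2^\top=y_3^\top W$. Hence $y_1\ne0$. We can therefore choose $b_1>0$ so that no such eigenvector annihilates $b$.

Let $\mathcal C_\epsilon=[b,A_\epsilon b,\dots,A_\epsilon^{d-1}b]$. The left kernel of $\mathcal C_0$ is invariant under $A_0^\top$, so it is spanned over $\mathbb C$ by left eigenvectors. It thus equals
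$$\mathcal R=\{(0,0,y_3):y_3^\top W=0,\ y_3^\top e=0\}.$$
The space $\mathcal R$ annihilates $\mathcal C_\epsilon$ for every $\epsilon$. By continuity on $\mathcal R^\perp$,
$$|y^\top\mathcal C_\epsilon|\ge c\,\Delta(y,\mathcal R)\qquad(y\in\mathbb R^d). \tag{5}$$

Finally, multiply $b$ by a small positive constant, so that $|b|\le\bar b$ and $\mathbb E(d\bar a+|b|\xi^2)^s<1$ for a standard normal variable $\xi$. This changes only the constant in (5).

**Step 3: proof of (B-1) and (B-2).** Let $\gamma^\star$ be uniform on $\mathsf O$, let $S_\epsilon=\operatorname{diag}(I,P_\epsilon,I)$, and put
$$\theta_\epsilon=\big(\gamma^\star,\ \underline\omega\mathbf 1,\ S_\epsilon A_\epsilon S_\epsilon^{-1},\ b\big).$$
By Lemma 6(2), $\theta_\epsilon\in\Theta$ and $|\theta_\epsilon-\theta_0|=O(\epsilon^{1/L})$.

The matrix $S_\epsilon$ fixes $\mathbf 1$, $b$ and the coordinates in $\mathsf O$. The responses indexed by $\mathsf O$ can therefore be computed with $A_\epsilon$, which is affine in $\epsilon$. The second derivative of $A_\epsilon^j$ in $\epsilon$ is $O(j^2(d\bar a)^j)$, and (B-2) follows.

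The space $\mathcal R$ contains no difference of two distinct coordinate vectors, because $B$ is invertible and by the choice of $e$. The responses of $\theta_0$ are therefore distinct. The last component $o$ of group 1 dominates group 2, by comparison of the corresponding rows of (1).

Under $\mathbb P^{\theta_\epsilon}$ we may construct i.i.d. standard normal variables $\xi_t$, with $\xi_t$ independent of $X_t$, such that $Y_t^2\le|X_t|\xi_t^2$. Then
$$|X_{t+1}|\le\underline\omega+(d\bar a+|b|\xi_t^2)|X_t|.$$
Iterating backwards bounds the $s$-th moment of $|X_0|$ uniformly in $\epsilon$. This proves (B-1).

**Step 4: competing parameters.** Let $\theta=(\tilde\gamma,\tilde\omega,\tilde A,\tilde b)\in\Theta$, and put
$$\zeta=\max_{\ell\in\mathsf O}\|v_\ell(\theta)-v_\ell(\theta_\epsilon)\|.$$
It suffices to treat small $\zeta$. Write $u^j=A_\epsilon^jb$ and $\tilde u^j=\tilde A^j\tilde b$, with subscripts for the groups. These vectors agree up to $O(\zeta)$ on groups 1 and 3.

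We have $u^1_3=0$, hence $\tilde u^1_3=O(\zeta)$. All terms of $\tilde A\tilde b$ are nonnegative, and $\tilde b_1,\tilde b_3\ge c$. This forces $\tilde A_{31}=O(\zeta)$ and $\tilde A_{33}=O(\zeta)$. Consequently,
$$\tilde A_{32}\tilde u_2^j=Wu_2^j+O(\zeta),\qquad0\le j\le d. \tag{6}$$

By (5), the matrix $[u^0_2,\dots,u_2^{d-1}]$ has a bounded right inverse. Let $\tilde B$ consist of the first $k$ rows of $\tilde A_{32}$. Then (6) shows that $\tilde B$ has a bounded inverse. Put
$$Q=\sigma\tilde B^{-1}B,\qquad S=\operatorname{diag}(I,Q,I).$$
By (6) again, $\tilde u^j=Su^j+O(\zeta)$ for $j\le d$. Hence $(\tilde AS-SA_\epsilon)\mathcal C_\epsilon=O(\zeta)$.

By (5), each row of $\tilde AS-SA_\epsilon$ is within $O(\zeta)$ of some $(0,0,y_3)\in\mathcal R$. The columns of group 3 with index $i>k$ vanish in $SA_\epsilon$ and are nonnegative in $\tilde AS$. Thus $y_{3,i}\ge-C\zeta$ for $i>k$. The relation $y_3^\top e=0$ makes these entries $O(\zeta)$. The relation $y_3^\top W=0$ then does the same for $i\le k$. We have proved
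$$\tilde A=SA_\epsilon S^{-1}+O(\zeta),\qquad\tilde b=b+O(\zeta). \tag{7}$$
Since $\tilde A\ge0$, Lemma 6(3) applies to $Q$, with $C\zeta$ in place of $\zeta$.

**Step 5: proof of (B-4).** We may assume that $r=|\theta-\theta_0|$ is small. Then $Q=I+O(r)$. The permutation in Lemma 6(3) is therefore the identity, and $P=I+O(r+\zeta)$. Hence $\epsilon\le C(r^L+\zeta)$.

**Step 6: proof of (B-3).** Take $\epsilon=0$ and $\delta=\zeta^{1/L}$. After relabeling group 2, Lemma 6(3) gives $Q=D+O(\delta)$. Since $H_0$ has the column $\bar a\mathbf 1$ and $\tilde A\le\bar a$, (7) gives $D_{ii}\le1+C\delta$.

The vectors $\nu=(I-A_0)^{-1}\underline\omega\mathbf 1$ and $\tilde\nu=(I-\tilde A)^{-1}\tilde\omega$ agree up to $\zeta$ on $\mathsf O$. By (7),
$$\nu_3=\underline\omega\mathbf 1+W(\underline\omega\mathbf 1+H_0\nu_1),\qquad\tilde\nu_3=\tilde\omega_3+W(D^{-1}\tilde\omega_2+H_0\nu_1)+O(\delta).$$
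Subtracting,
$$(\tilde\omega_3-\underline\omega\mathbf 1)+W(D^{-1}\tilde\omega_2-\underline\omega\mathbf 1)=O(\delta).$$
Both vectors in parentheses are at least $-C\delta$, and $W\ge0$ has no zero column. Thus $D^{-1}\tilde\omega_2=\underline\omega\mathbf 1+O(\delta)$. Since $\tilde\omega_2\ge\underline\omega$, we get $D=I+O(\delta)$, and then $\tilde\nu_2=\nu_2+O(\delta)$. Together with (7), this gives
$$(\tilde\omega,\tilde A,\tilde b)=(\underline\omega\mathbf 1,A_0,b)+O(\zeta^{1/L}). \tag{8}$$
The inequality in (B-3) follows.

If $\theta\in[\theta_0]$, we can relabel $\theta$ so that $\zeta=0$. Then (8) is an equality. The responses being distinct, $\mu_\theta=\mu_{\theta_0}$ forces $\tilde\gamma=\gamma^\star$. ∎

## 5. Postponed proofs

We repeatedly use that, for $x$ bounded away from zero and each $j\ge1$,
$$|\partial_x^j\phi(x;y)|\le C(1+y^2)^j\phi(x;y). \tag{9}$$
We also use the uniform ergodic theorem: ergodic averages of a function that is continuous in a compact parameter, and has an integrable envelope, converge uniformly a.s.

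### 5.1. Proof of Lemma 1

The first derivatives of $A^j$ are $O(j(d\bar a)^j)$, so $v_\ell$ is Lipschitz. For $w=v_\ell(\theta)-v_{\ell'}(\theta')$,
$$\sum_{j\ge0}w_{j+1}z^j=\frac{R(z)}{\det(I-zA)\det(I-zA')},$$
where $R$ has degree less than $2d$ and coefficients bounded by $C\max_{1\le i\le2d}|w_i|$. Fix $\rho'\in(d\bar a,\rho)$. Cauchy's estimate on $|z|=1/\rho'$ gives
$$|w_j|\le C_1\rho'^{\,j}\max_{0\le i\le2d}|w_i|.$$
Assertion 1 follows, with $\mathsf K=\{w:|w_j|\le C_1\rho'^{\,j}\|w\|\text{ for all }j\}$.

Assertion 2 is clear if $w_j=0$ for all $j\ge1$. Otherwise, take the least $j\ge1$ with $w_j\ne0$, and use that $Y_{t-j}$ has a density given its past.

The variances are bounded below and integrable, so $\mathbb E\ln p_1^\theta(Y_1)$ is finite. Hence $\theta\in\Theta_\star$ if and only if the conditional Kullback–Leibler divergence vanishes, that is, $p_1^\theta=p_1^{\theta_\star}$ a.s. Normal densities with distinct variances are linearly independent. By assertion 2, distinct responses give a.s. distinct variances. This proves assertion 3.

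Finally, $\tilde X_t^\theta-X_t^\theta=A^{t-1}(x-X_1^\theta)$. By (9), the $t$-th term of $\ell_n-\bar\ell_n$ is bounded by $C\rho^t\bar U_1(1+Y_t^2)$, uniformly in $\theta$. This bound is a.s. summable. ∎

### 5.2. Proof of Theorem 2

We use two error bounds.

- If $F$ is a polynomial map of degree at most two on $\mathbb R^M$ and has a zero, then on every bounded set
$$\Delta(z,F^{-1}(0))^{2\cdot9^{M-1}}\le C|F(z)|. \tag{10}$$
This follows from [15, Corollary 6] and compactness.
- The distance to the solution set of a feasible system of linear equalities and inequalities is at most a constant times the largest violation (Hoffman [13]).

**Step 1: a Hellinger bound.** There is a set $\mathcal N_n\subset\Theta$ of at most $n^C$ points with the following property. Each $\theta\in\Theta$ has a neighbor $\theta'\in\mathcal N_n$ such that $\gamma'\ge(1-1/n)\gamma$, $|\gamma'-\gamma|\le2/n$, and the other coordinates are within $n^{-4}$. For the weights, take the points $(1-1/n)\gamma''+\mathbf 1/(nd)$, with $\gamma''$ in a $1/(nd)$-net.

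Let $\theta'$ denote the neighbor of $\hat\theta_n$. Almost surely, $\max_{t\le n}Y_t^2\le n$ for large $n$, and then (9) gives $\ell_n(\theta')\ge\ell_n(\hat\theta_n)-C$. By Lemma 1(4), $\bar\ell_n(\theta')-\bar\ell_n(\theta_\star)$ is a.s. bounded below.

Put $h_t^2(\theta)=1-\int(p_t^\theta p_t^{\theta_\star})^{1/2}$. For fixed $\theta$, successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\big(\bar\ell_n(\theta)-\bar\ell_n(\theta_\star)\big)+\sum_{t\le n}h_t^2(\theta)\Big)\le1 .$$
Markov's inequality, a union bound over $\mathcal N_n$ and the Borel–Cantelli lemma yield, a.s. for large $n$,
$$\sum_{t\le n}h_t^2(\theta')\le C\ln n. \tag{11}$$

**Step 2: one informative time.** Let $\chi_\eta(u)=\min(1,(2-|u|/\eta)_+)$. By Lemma 1(2) and Dini's theorem, $\mathbb E\chi_\eta(\langle w,U_0\rangle)\to0$ as $\eta\downarrow0$, uniformly on the unit sphere of $\mathsf K$.

By the uniform ergodic theorem, we can therefore fix $\eta>0$ such that the following holds a.s. for large $n$. For every $w\in\mathsf K$, at most $n/(8d^2)$ times $t\le n$ fail to satisfy
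$$|\langle w,U_t\rangle|\ge\eta\|w\|\quad\text{and}\quad\bar U_t\le1/\eta. \tag{12}$$
Apply this to the at most $4d^2$ differences between the responses of $\theta'$ and $\theta_\star$. At least $n/2$ times satisfy (12) for all of them. By (11), one of these times also satisfies $h_t(\theta')\le C\tau_n$, where $\tau_n=(\ln n/n)^{1/2}$. Fix such a $t$.

**Step 3: matching the components.** Write $\mu_{\theta_\star}=\sum_{i=1}^r\pi_i\delta_{v_i^\star}$, with distinct atoms. Put
$$y_\ell=e^{-\langle v_\ell(\theta'),U_t\rangle},\qquad y_i^\star=e^{-\langle v_i^\star,U_t\rangle}.$$
By (12), the distance between any two of these numbers is comparable to the distance between the corresponding responses. In particular, the $y_i^\star$ are separated by a constant.

The characteristic function of $p_t^{\theta'}$ at $\sqrt{2j}$ is $\sum_\ell\gamma_\ell'y_\ell^j$. Hence, for every polynomial $R$ of degree at most $2d$ with bounded coefficients,
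$$\Big|\sum_\ell\gamma'_\ell R(y_\ell)-\sum_i\pi_iR(y_i^\star)\Big|\le C\tau_n. \tag{13}$$
Taking $R(y)=\prod_i(y-y_i^\star)^2$ gives
$$\gamma_\ell'\min_i\|v_\ell(\theta')-v_i^\star\|^2\le C\tau_n. \tag{14}$$

Let $\delta=\tau_n^{1/3}$. By (14), there is a map $f:\{1,\dots,d\}\to\{0,\dots,r\}$ such that $\theta'$ satisfies the first two of the following relations up to $O(\delta)$:
$$\gamma_\ell=0\ \text{ if }f(\ell)=0,\qquad v_\ell(\theta)=v^\star_{f(\ell)}\ \text{ if }f(\ell)\ne0,\qquad\sum_{f(\ell)=i}\gamma_\ell=\pi_i\ \ (1\le i\le r). \tag{15}$$
The third also holds up to $O(\delta)$, by (13) applied to the Lagrange polynomials of the $y_i^\star$.

By Lemma 1, it is enough to require the second relation for the entries $0,\dots,2d$, and every exact solution in $\Theta$ belongs to $\Theta_\star$. There are finitely many maps $f$. By compactness, those for which (15) has no solution in $\Theta$ do not occur for large $n$.

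**Step 4: conclusion.** Introduce unknowns $u_0,\dots,u_{2d}\in\mathbb R^d$, subject to
$$u_0=\omega+Au_0,\qquad u_1=b,\qquad u_{j+1}=Au_j\quad(1\le j<2d). \tag{16}$$
The relations (15) are linear in $(\gamma,u)$. Write each interval constraint $a\le\theta_i\le a'$ as $(\theta_i-a)(a'-\theta_i)=s_i^2$, with a new unknown $s_i$, and keep the equation $\sum\gamma_\ell=1$.

We obtain a quadratic system in $M=4d^2+7d$ unknowns. A bounded extension of $\theta'$ satisfies it up to $O(\delta)$. By (10),
$$\Delta(\theta',\Theta_\star)\le C(\ln n/n)^{1/(12\cdot9^{M-1})}.$$
Since $12\cdot9^{M-1}<9^{12d^2}<2^{39d^2}$ and $|\hat\theta_n-\theta'|\le2/n$, the first assertion follows.

If $\underline\gamma>0$, then (14) allows us to take $\delta=\tau_n^{1/2}$ and $f(\ell)\ne0$ for all $\ell$. The vectors $u_j$ are then prescribed by (15). With these values substituted, (16) is linear in $\theta$. Hoffman's bound on the polytope $\Theta$ gives $\Delta(\theta',\Theta_\star)\le C\tau_n^{1/2}$. ∎

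### 5.3. Proof of Theorem 3

Put $\kappa=2^{-40d^2}$ and $K=2/\kappa$. Apply Proposition 4 with $s=3K^2$. Set $\theta_\star=\theta_0$, and let $\theta^{(n)}$ be the point $\theta_\epsilon$ with $\epsilon=n^{-1/2}$. Assertion 1 is part of (B-3).

**Step 1: the score.** Define
$$D_{\ell,j,t}=\frac{\partial_x^j\phi(X_{\ell,t};Y_t)}{p_t^{\theta_\star}(Y_t)},\qquad R_t=\bar U_t+Y_t^2 .$$
For $\ell\notin\mathsf O$, (B-1) gives $\phi(X_{\ell,t};y)\le CX_{o,t}^{1/2}\phi(X_{o,t};y)$. With (9), it follows that $|D_{\ell,j,t}|\le CR_t^{j+1}$ for all $\ell$ and all $j\le K$. The variables $D_{\ell,0,t}-1$, and $D_{\ell,j,t}$ for $j\ge1$, are martingale differences.

For $z=(g,(z_\ell)_{\ell\in\mathsf O})\in\mathbb R^d\times\mathsf E^{\mathsf O}$, put
$$\psi_t(z)=\sum_\ell g_\ell(D_{\ell,0,t}-1)+\sum_{\ell\in\mathsf O}\gamma_\ell^\star\langle z_\ell,U_t\rangle D_{\ell,1,t},$$
$$\Psi_n(z)=n^{-1/2}\sum_{t\le n}\psi_t(z),\qquad\mathcal I(z,z')=\mathbb E\,\psi_0(z)\psi_0(z').$$

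All the differences $w(\theta)-w(\theta')$ lie in the cone $\mathsf K'=\{g:\sum g_\ell=0\}\times\mathsf K^{\mathsf O}$, whose unit sphere is compact. The variances $X_{\ell,0}$ are a.s. distinct, by (B-1) and Lemma 1(2). Taking Fourier transforms shows that the $2d$ functions $\phi(X_{\ell,0};\cdot)$ and $\partial_x\phi(X_{\ell,0};\cdot)$ are linearly independent. By Lemma 1(2) again, $\mathcal I(z,z)>0$ on $\mathsf K'\setminus\{0\}$. Compactness gives
$$\mathcal I(z,z)\ge c\|z\|^2\qquad(z\in\mathsf K'). \tag{17}$$

Weighting the coordinate of lag $j$ by $\rho^j$ identifies $\Psi_n$ with a random element of $\ell^1$, whose norm is $\|\Psi_n\|_*=\sup_{\|z\|\le1}|\Psi_n(z)|$. The unweighted coordinates have uniformly bounded second moments, so the tails of this sequence are uniformly small in expectation. By the central limit theorem for stationary ergodic martingale differences [3], $\Psi_n$ converges in law in $\ell^1$ to a centered Gaussian element with covariance $\mathcal I$.

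The functional $\mathcal I(\dot w,\cdot)$ belongs to the Cameron–Martin space of this limit, and hence to its support [4, Theorem 3.6.1]. Therefore
$$\|\Psi_n\|_*=O_{\mathbb P}(1),\qquad\liminf_n\mathbb P\big(\|\Psi_n-\mathcal I(\dot w,\cdot)\|_*<\eta\big)>0\quad\text{for every }\eta>0. \tag{18}$$

**Step 2: expansion of the likelihood.** We claim that, uniformly over $\theta\in\Theta$ with $|\theta-\theta_\star|\le n^{-\kappa}$, and with $z=\sqrt n\,w(\theta)$,
$$\ell_n(\theta)-\ell_n(\theta_\star)=\Psi_n(z)-\tfrac12\mathcal I(z,z)+o_{\mathbb P}(1)(1+\|z\|^2). \tag{19}$$
By Lemma 1(4), it suffices to prove this for $\bar\ell_n$. Since $\mathbb ER_0^s<\infty$ and $s>K(2K+1)$, the event $\{\max_{t\le n}R_t^{2K+1}\le n^{\kappa/2}\}$ has probability tending to one. We work on this event.

Write $w=w(\theta)$ and $\delta_\ell=v_\ell(\theta)-v_\ell(\theta_\star)$. For every $\ell$,
$$\|\delta_\ell\|\le Cn^{-\kappa},\qquad\gamma_\ell\|\delta_\ell\|\le C\|w\|.$$
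For $\ell\notin\mathsf O$, the second bound holds because $\gamma_\ell\le\|w\|$. Taylor's formula in each variance gives
$$u_t:=\frac{p_t^\theta(Y_t)}{p_t^{\theta_\star}(Y_t)}-1=\psi_t(w)+e_t+e_t',$$
where
$$e_t=\sum_\ell(\gamma_\ell-\gamma^\star_\ell)\langle\delta_\ell,U_t\rangle D_{\ell,1,t}+\sum_\ell\sum_{j=2}^{K-1}\frac{\gamma_\ell}{j!}\langle\delta_\ell,U_t\rangle^jD_{\ell,j,t}.$$
By (9), $\phi(\cdot;Y_t)$ varies by a bounded factor between $X_{\ell,t}$ and $X_{\ell,t}^\theta$. The remainder thus satisfies $|e_t'|\le Cn^{-K\kappa}R_t^{2K+1}\le Cn^{-3/2}$.

Each term of $e_t$ has the form $a\langle\delta_\ell,U_t\rangle^jD_{\ell,j,t}$, with $|a|\,\|\delta_\ell\|^j\le Cn^{-\kappa}\|w\|$. Hence $|e_t|\le Cn^{-\kappa/2}\|w\|$. Moreover, the sum of such a term over $t\le n$ is bounded in absolute value by
$$Cn^{-\kappa}\|w\|\sum_{i_1,\dots,i_j\ge0}\rho^{i_1+\dots+i_j}\Big|\sum_{t\le n}U_{t,i_1}\cdots U_{t,i_j}D_{\ell,j,t}\Big| .$$
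The inner sums are martingales that do not depend on $\theta$. Their $L^2$ norms are $O(\sqrt n)$, uniformly in the indices. It follows that $\sum_te_t=o_{\mathbb P}(1)\|z\|$, uniformly in $\theta$.

Finally, $|\psi_t(w)|\le C\|w\|R_t^3\le Cn^{-\kappa/2}$, so $\max_{t\le n}|u_t|\to0$. The uniform ergodic theorem on the unit sphere of $\mathsf K'$ gives
$$\sum_t\psi_t(w)^2=\mathcal I(z,z)+o_{\mathbb P}(1)\|z\|^2 .$$
Inserting these estimates in $\sum\ln(1+u_t)=\sum u_t-(\tfrac12+o(1))\sum u_t^2$ proves (19).

**Step 3: proof of assertion 2.** Relabel $\hat\theta_n$ so that $\Delta(\hat\theta_n,\Theta_\star)=|\hat\theta_n-\theta_\star|$. The relabeled point maximizes the likelihood with a permuted initial value $x$, and (19) holds for each of these finitely many initial values.

By Theorem 2 and (B-2), both $\hat\theta_n$ and $\theta^{(n)}$ eventually lie within $n^{-\kappa}$ of $\theta_\star$. Put
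$$\hat z=\sqrt n\,w(\hat\theta_n),\qquad z_n=\sqrt n\,w(\theta^{(n)}),$$
so that $z_n\to\dot w$.

Since $\ell_n(\hat\theta_n)\ge\ell_n(\theta_\star)$, relations (17)–(19) give $\hat z=O_{\mathbb P}(1)$. By (B-3),
$$\Delta(\hat\theta_n,\Theta_\star)=O_{\mathbb P}(n^{-1/(2L)})=O_{\mathbb P}(r_n).$$

Since also $\ell_n(\hat\theta_n)\ge\ell_n(\theta^{(n)})$, (19) gives
$$\tfrac12\mathcal I(\hat z-z_n,\hat z-z_n)\le\Psi_n(\hat z-z_n)-\mathcal I(\dot w,\hat z-z_n)+o_{\mathbb P}(1).$$
By (17) and (18), for each $\eta>0$ the event $\{\|\hat z-z_n\|\le C\eta\}$ has probability bounded away from zero for large $n$. Here $C$ does not depend on $\eta$. On this event, (B-4) yields
$$n^{-1/2}\le C\eta\,n^{-1/2}+C|\hat\theta_n-\theta_\star|^L .$$
Taking $\eta$ small, we obtain $|\hat\theta_n-\theta_\star|\ge cr_n$.

**Step 4: proof of assertion 3.** Suppose that $\theta\in[\theta^{(n)}]$ is close to $\theta_\star$. The responses of $\theta_\star$ are distinct, so $\mu_\theta=\mu_{\theta^{(n)}}$ forces $w(\theta)=w(\theta^{(n)})$ for large $n$. By (B-4), assertion 1 and invariance under relabeling, the classes $[\theta_\star]$ and $[\theta^{(n)}]$ are at distance at least $2cr_n$, for some $c>0$.

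Let $\mathrm{KL}_n$ be the Kullback–Leibler divergence of the law of $Y_{1:n}$ under $\theta_\star$ from its law under $\theta^{(n)}$. Let $(Y'_t)_{t\le0}$ be an independent past drawn under $\theta^{(n)}$. Define $U'_t$ as $U_t$, with this past in place of $(Y_t)_{t\le0}$.

The divergence between centered normal laws with variances $x,x'\ge\underline\omega$ is at most $C(x-x')^2$, and the two parameters have the same weights. Joint convexity and the chain rule therefore give
$$\mathrm{KL}_n\le C\sum_{t\le n}\sum_{\ell\in\mathsf O}\mathbb E\big(\langle v_\ell(\theta_\star),U_t\rangle-\langle v_\ell(\theta^{(n)}),U_t'\rangle\big)^2\le C\sum_{t\le n}(n^{-1}+\rho^{2t})\le C,$$
where we used (B-1) and (B-2).

By the Bretagnolle–Huber inequality [5], [19, Lemma 2.6], the two error probabilities of any test between these laws sum to at least $e^{-\mathrm{KL}_n}/2$. Apply this to the test that accepts $\theta_\star$ when $\Delta(T_n,[\theta_\star])<cr_n$. Whenever this test accepts $\theta_\star$, we have $\Delta(T_n,[\theta^{(n)}])\ge cr_n$. Assertion 3 follows. ∎
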